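\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\length}{length}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title[Critical dimensions for graph approximations]{Critical dimensions for graph approximations on isometrically glued manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Glue two closed Riemannian manifolds of dimension $n\geq 2$ along a closed hypersurface which is smooth in the first one and is mapped into the second by a length-preserving embedding. We prove that the eigenvalues of the usual graph Laplacian on fine proximity graphs converge for every such gluing if and only if $n\leq 3$. For the degree-normalized graph Laplacian this holds if and only if $n=2$. In every dimension both converge when the $r$-balls have volume $O(r^{n-1})$. Above the critical dimensions, gluings of two flat tori show that this bound cannot be relaxed by any factor tending to infinity.
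\end{abstract}

\maketitle

\section{Introduction}

Spectral methods in data analysis join nearby data points by edges and use the low eigenvalues of the resulting graph in place of the Laplacian spectrum of the underlying space. The graph requires only distances and weights, so it can be formed whether or not that space is a manifold. One would like to know which singularities the method tolerates.

For closed manifolds, spectral convergence with error estimates was proved by Burago, Ivanov and Kurylev \cite{BIK} for arbitrary weighted nets, and in \cite{GGHS} for random samples. The pointwise behavior near singular sets was described in \cite{BQWZ}. Bungert and Slep\v{c}ev \cite{BS} proved spectral convergence for random samples from two smooth submanifolds of Euclidean space meeting at a positive angle. For general metric-measure spaces there are stability theorems at a fixed radius \cite{BIK2,D}, and the related Korevaar--Schoen energies have limits along subsequences of radii \cite{AB}. These general results assume some form of volume doubling.

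Our starting point is the work of Lu \cite{Lu} on spaces glued isometrically out of manifolds of one dimension. His convergence theorem \cite[Theorem 2]{Lu} requires the gluing locus to be $C^2$ in every piece and its neighborhoods in different pieces to be almost isometric. It also modifies the graph near the locus by means of mirror images, because the usual graph Laplacian was not expected to converge. Lu asks which conditions on a metric-measure space guarantee the convergence of graph Laplacians and of the $\rho$-Laplacians of \cite{BIK2}. He suggests looking for a counterexample with unrestricted volume growth by gluing pieces of different dimensions.

We determine how far the regularity, the symmetry assumption and the modification can be removed together, in the case of two closed manifolds glued along a closed hypersurface which is smooth in one of them. The answer depends on the dimension. Counterexamples already exist for two flat pieces of the same dimension, and we find the exact volume growth at which they appear.

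\begin{definition}\label{gluing}
Let $M_1,M_2$ be closed connected smooth Riemannian manifolds of dimension $n\geq2$, and let $S\subset M_1$ be a closed connected smooth hypersurface. An \emph{isometric gluing} is a continuous injective map $\phi:S\to M_2$ which preserves the length of every curve. The space $M=M_\phi$ is obtained from $M_1\sqcup M_2$ by identifying each $z\in S$ with $\phi(z)$. It carries the induced length metric $d$ and the sum $\vol$ of the two Riemannian volumes. Its open balls are denoted by $B_r(x)$, and
$$v(r)=\sup_{x\in M}\vol B_r(x).$$
\end{definition}

Let $H^1(M)$ be the closure of the Lipschitz functions on $M$ in $H^1(M_1)\oplus H^1(M_2)$, and put $E(f)=\int_M|\nabla f|^2$. The eigenvalues of $M$ are
\begin{equation}\label{minmax}
\lambda_k(M)=\inf_{Q}\sup_{f\in Q\setminus\{0\}}\frac{E(f)}{\|f\|^2_{L^2(M)}},\qquad k\geq0,
\end{equation}
where $Q$ runs over the $(k+1)$-dimensional subspaces of $H^1(M)$. For smooth $\phi$ this is the Kirchhoff spectrum studied in \cite{Lu}. We also need the spectrum of $M$ with the locus collapsed to a point. Let $H^1(M/S)$ be the closure of the Lipschitz functions which are constant near $S$, and define $\lambda_k(M/S)\geq\lambda_k(M)$ by \eqref{minmax} with this smaller space.

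The graphs are those of \cite{BIK}. Given $0<\eps<\rho$, take a finite set $X=\{x_i\}\subset M$ and a measurable partition of $M$ into sets $V_i\subset B_\eps(x_i)$ of volumes $\mu_i>0$. Write $i\sim j$ if $d(x_i,x_j)<\rho$, allowing $i=j$. On this weighted graph $\Gamma$ consider
\begin{equation}\label{laplacian}
\Delta_\Gamma u(x_i)=\frac{2(n+2)}{\nu_n\rho^{n+2}}\sum_{j\sim i}\mu_j\big(u(x_j)-u(x_i)\big),
\end{equation}
where $\nu_n$ is the volume of the Euclidean unit ball, and its degree-normalized version
\begin{equation}\label{normalized}
\widehat\Delta_\Gamma u(x_i)=\theta_i^{-1}\Delta_\Gamma u(x_i),\qquad \theta_i=\frac{1}{\nu_n\rho^n}\sum_{j\sim i}\mu_j .
\end{equation}
Up to a constant factor, $\widehat\Delta_\Gamma$ is the $\rho$-Laplacian of $(X,d,\mu)$. Let $\lambda_k(\Gamma)$ and $\widehat\lambda_k(\Gamma)$, $k\geq0$, be the eigenvalues of $-\Delta_\Gamma$ and $-\widehat\Delta_\Gamma$ in increasing order. An \emph{approximating family} is a choice of one such graph $\Gamma_\rho$ for each $\rho\in(0,1)$, with $\eps(\rho)/\rho\to0$ as $\rho\to0$.

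\begin{theorem}\label{positive}
Let $M$ be as in Definition \ref{gluing}, let $\Gamma_\rho$ be an approximating family, and let $k\geq0$.
\begin{enumerate}
\item If $n\leq3$, then $\lambda_k(\Gamma_\rho)\to\lambda_k(M)$ as $\rho\to0$.
\item In any dimension, if $v(\rho)=O(\rho^{n-1})$ along a sequence $\rho\to0$, then both $\lambda_k(\Gamma_\rho)$ and $\widehat\lambda_k(\Gamma_\rho)$ converge to $\lambda_k(M)$ along it. The hypothesis holds along every sequence if $n=2$ or if $\phi$ is $C^1$.
\end{enumerate}
\end{theorem}

Our main result is that the two dimensions and the volume bound are all optimal. For $0<h\leq1$ consider the flat tori
\begin{equation}\label{tori}
S=\R^{n-1}/\Z^{n-1},\quad M_1=S\times(\R/h\Z),\quad M_2=\big(\R^{n-1}/(\tfrac12\Z)^{n-1}\big)\times(\R/h\Z),
\end{equation}
and identify $S$ with $S\times\{0\}\subset M_1$.

\begin{theorem}\label{negative}
Let $n\geq3$ and $0<h\leq1$, and let $\omega$ be a positive function with $\omega(r)\to\infty$ as $r\to0$. The tori \eqref{tori} admit an isometric gluing such that
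$$v(r)\leq\omega(r)\,r^{n-1}\quad\text{for all small }r,$$
and such that the following hold for every approximating family and every $k\geq1$.
\begin{enumerate}
\item Both $0$ and $\lambda_k(M)$ are limit points of $\widehat\lambda_k(\Gamma_\rho)$ as $\rho\to0$.
\item If $n\geq4$, the set of limit points of $\lambda_k(\Gamma_\rho)$ as $\rho\to0$ is exactly the interval $[\lambda_k(M),\lambda_k(M/S)]$.
\end{enumerate}
Moreover, $0<\lambda_k(M)\leq2^{n+5}\pi^2k^3$ and $\lambda_k(M/S)\geq\pi^2/h^2$. In particular, $\widehat\lambda_1(\Gamma_\rho)$ has no limit, and neither does $\lambda_1(\Gamma_\rho)$ if $n\geq4$ and $h^2<2^{-n-5}$.
\end{theorem}

Both pieces and the locus are intrinsically flat, and no choice of nets, however fine, repairs the divergence. For $n=3$ we obtain a space on which the spectra of \eqref{laplacian} converge while those of \eqref{normalized} do not.

The counterexample concerns the operators \eqref{laplacian} and \eqref{normalized}, which use only $d$ and $\vol$. If the two pieces and their own distance functions are given, as they are in \cite{Lu}, one can restore the convergence of \eqref{laplacian} by deleting edges (Remark \ref{pruning}). Thus, in our class of spaces, a modification of \eqref{laplacian} is needed exactly from dimension four on.

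\subsection*{Ideas of the proof}
The map $\phi$ may fold many layers of $S$ into one $\rho$-ball of $M_2$. Each layer brings a piece of $M_1$ with it, and the graph joins all these pieces to each other. The extra edges matter only in \emph{heavy} balls, whose volume is at least of order $\rho^{n-1}$. Since $\phi$ preserves area, there are only $o(\rho^{2-n})$ disjoint heavy balls.

For $n=2$ there are none. For $n=3$ their diameters add up to $o(1)$, so a test function can be made constant on each of them at no cost. They can still carry most of the total degree, which is what destroys the normalized spectrum. For $n\geq4$ there are enough of them to form long chains. These act as highly conducting wires and short-circuit the locus.

The convergence proof uses the discretization and smoothing operators of \cite{BIK}. Lengths are restored in the example by corrugations, following Nash and Kuiper \cite{N,K}. That thin conducting fibers can change the limit of Dirichlet forms is well known in homogenization \cite{Mo,BB}. Here they have to be produced by the gluing map alone, out of a fixed amount of area.

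Section 2 collects facts about glued spaces, and Section 3 proves Theorem \ref{positive}. Section 4 develops the deformations from which Theorem \ref{negative} is assembled in Section 5.

\section{Manifolds glued along a hypersurface}

In Sections 2 and 3 the space $M$ is fixed, radii are small, and the constants $c,C>0$ may depend on $M$. Let $d_l$ and $B^l_r$ be the distance and the balls of $M_l$. Let $d_S$ and $\sigma$ be the intrinsic distance and the area of $S$.

Let $U_r=\{x\in M:d(x,S)<r\}$. Since $S$ is covered by $Cr^{1-n}$ intrinsic balls of radius $r$, we have $\vol U_r\leq Cr$. For $x\in M_l$ we have $B_r(x)\supset B_r^l(x)$, with equality if $x\notin U_r$.

Put $t=d_1(\cdot,S)$ on $M_1$ and $t=0$ on $M_2$. This function is $1$-Lipschitz on $M$. Let $F$ be the identity on $M_2$, and on a fixed tubular neighborhood of $S$ in $M_1$ let $F$ be the nearest point projection to $S$ followed by $\phi$. Choose $L\geq1$ with $d_S\leq Ld_1$ on $S$. An excursion into $M_1$ between two points of $S$ can be replaced by a path in $\phi(S)$ at most $L$ times as long. Hence
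\begin{equation}\label{metric}
d(x,F(x))\leq t(x),\qquad\text{and}\qquad d\leq d_2\leq Ld\ \text{ on }M_2 .
\end{equation}
The amount of folding is measured by
$$a_\phi(r)=\sup_{y\in M_2}\sigma\big(\phi^{-1}B^2_r(y)\big).$$

\begin{lemma}\label{volume}
We have $\vol(B_r(x)\cap M_2)\leq Cr^n$ for all $x\in M$, and
\begin{equation}\label{localvolume}
\vol B_r(z)\leq Cr^n+Cr\,\sigma\big(\phi^{-1}B^2_{2Lr}(\phi(z))\big)\qquad\text{for }z\in S.
\end{equation}
Moreover, $cr\,a_\phi(r)\leq v(r)\leq Cr\,a_\phi(r)$ and $v(2r)\leq Cv(r)$.
\end{lemma}

\begin{proof}
By \eqref{metric}, a point $x\in B_r(z)$ satisfies $t(x)<r$ and $F(x)\in B^2_{2Lr}(\phi(z))$. This proves \eqref{localvolume}, as well as the first assertion for balls centered on $S$. Any other $r$-ball is either Riemannian or contained in some $B_{2r}(z)$ with $z\in S$.

Covering balls of $M_2$ by smaller ones gives $a_\phi(2r)\leq Ca_\phi(r)$, and $a_\phi(r)\geq cr^{n-1}$ because $\phi$ is $1$-Lipschitz for $d_S$. The upper bound for $v$ follows. For $y\in M_2$, the ball $B_{2r}(y)$ contains all $x\in M_1$ with $t(x)<r$ and $F(x)\in B^2_r(y)$. This gives the lower bound, and the two bounds imply the last inequality.
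\end{proof}

For $\eta>0$ define the set of heavy points
$$H(r,\eta)=\{x\in M:\vol B_r(x)>\eta r^{n-1}\}.$$
For fixed $\eta$ and small $r$ it is contained in $U_r$.

\begin{lemma}\label{heavy}
For every $\eta>0$ we have $\vol H(r,\eta)=o(r)$ as $r\to0$.
\end{lemma}

\begin{proof}
The Lipschitz map $\phi$ is differentiable almost everywhere. It preserves the lengths of straight segments in charts. Fubini's theorem, applied to a countable dense set of directions, shows that $d\phi$ is a linear isometry almost everywhere. By the area formula, $\phi_*\sigma$ is the Hausdorff measure $\mathcal H^{n-1}$ restricted to $\phi(S)$. A measurable set of finite $\mathcal H^{n-1}$-measure has finite upper $(n-1)$-density at almost all of its points \cite[Section 2.3]{EG}. So \eqref{localvolume} gives $\vol B_r(z)=O(r^n)$ for $\sigma$-almost every $z$. By dominated convergence, the sets
$$Z_r=\{z\in S:\vol B_{3r}(z)>\eta r^{n-1}\}$$
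satisfy $\sigma(Z_r)\to0$.

Let $x\in H(r,\eta)\cap M_l$ and choose $z_0\in S$ with $d_l(x,z_0)<r$. Every $z\in S$ with $d_S(z,z_0)<r$ satisfies $d_l(x,z)<2r$, and hence belongs to $Z_r$. Therefore
$$cr^{n-1}\vol\big(H(r,\eta)\cap M_l\big)\leq\int_{Z_r}\vol B^l_{2r}(z)\,d\sigma(z)\leq Cr^n\sigma(Z_r).$$
The lemma follows.
\end{proof}

\begin{lemma}\label{constanttrace}
If $u\in H^1(M)$ and the trace of $u|_{M_1}$ on $S$ is constant, then $u\in H^1(M/S)$.
\end{lemma}

\begin{proof}
We use two facts about $H^1$-capacity, applied in charts. A Lipschitz map from a subset of $\R^n$ to $\R^n$ takes Borel sets of capacity zero to sets of capacity zero \cite[Section 5.2]{AH}. An $H^1$ function is a limit of smooth functions vanishing near a given closed set if and only if its quasi-continuous representative vanishes quasi-everywhere on that set \cite[Theorem 9.1.3]{AH}.

We may assume that the trace is zero. Since $S$ is smooth in $M_1$, this means $u|_{M_1}\in H^1_0(M_1\setminus S)$. Choose Lipschitz functions $w_j\to u$ in $H^1(M)$. After passing to a subsequence, they converge quasi-everywhere on each $M_l$ to the quasi-continuous representative of $u|_{M_l}$. Thus $w_j\to0$ on $S$ outside a set $Z$ of capacity zero in $M_1$. The set $\phi(Z)$ has capacity zero in $M_2$. So $u|_{M_2}$ vanishes quasi-everywhere on $\phi(S)$ and lies in $H^1_0(M_2\setminus\phi(S))$.
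\end{proof}

\section{Proof of Theorem \ref{positive}}

For $f\in L^2(M)$ put
$$e_r(f)(x)=\frac{n+2}{\nu_nr^{n+2}}\int_{B_r(x)}|f(y)-f(x)|^2dy,\qquad E_r(f)=\int_Me_r(f).$$
Let $\Lambda_k(r)$ be the min-max values of $E_r$ on $L^2(M)$. Note that $r^{n+2}\Lambda_k(r)$ is nondecreasing in $r$. For Lipschitz $f$, Rademacher's theorem and dominated convergence give
\begin{equation}\label{bulk}
\lim_{r\to0}\int_{M\setminus U_r}e_r(f)=E(f).
\end{equation}
If $f$ is constant near $S$, then $e_r(f)=0$ on $U_r$ for small $r$. Consequently
\begin{equation}\label{apriori}
\limsup_{r\to0}\Lambda_k(r)\leq\lambda_k(M/S).
\end{equation}

For a function $u$ on the graph write $u_i=u(x_i)$ and
$$\|u\|^2=\sum_i\mu_iu_i^2,\quad \|u\|_\theta^2=\sum_i\theta_i\mu_iu_i^2,\quad
\|\delta u\|^2=\frac{n+2}{\nu_n\rho^{n+2}}\sum_i\sum_{j\sim i}\mu_i\mu_j|u_i-u_j|^2 .$$
Then $\lambda_k(\Gamma)$ and $\widehat\lambda_k(\Gamma)$ are the min-max values of $\|\delta u\|^2/\|u\|^2$ and $\|\delta u\|^2/\|u\|_\theta^2$. Let $Pf(x_i)$ be the mean of $f$ over $V_i$, and let $P^*u=\sum_iu_i1_{V_i}$, so that $\|P^*u\|_{L^2}=\|u\|$. Put $\rho_\pm=\rho\pm2\eps$.

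\begin{lemma}\label{discrete}
For every approximating family,
$$\Lambda_k(\rho_-)-o(1)\leq\lambda_k(\Gamma_\rho)\leq\Lambda_k(\rho_+)+o(1).$$
\end{lemma}

\begin{proof}
The set $\mathcal E=\bigcup_{i\sim j}V_i\times V_j$ contains $\{d<\rho_-\}$ and is contained in $\{d<\rho_+\}$. With Jensen's inequality this gives
\begin{equation}\label{sandwich}
(\rho_-/\rho)^{n+2}E_{\rho_-}(P^*u)\leq\|\delta u\|^2,\qquad \|\delta Pf\|^2\leq(\rho_+/\rho)^{n+2}E_{\rho_+}(f).
\end{equation}
Let $m_i$ be the mean of $f$ over a Riemannian $\rho$-ball centered at $x_i$. This ball lies in $B_{\rho_+}(x)$ for all $x\in V_i$, so
$$\|f-P^*Pf\|^2_{L^2}\leq\sum_i\int_{V_i}|f-m_i|^2\leq C\rho^2E_{\rho_+}(f).$$
Hence $\|Pf\|=(1-o(1))\|f\|_{L^2}$ on subspaces with bounded Rayleigh quotient. Since $\Lambda_k$ is bounded by \eqref{apriori}, the min-max principle gives both inequalities.
\end{proof}

\subsection*{Lower bound for $\lambda_k(\Gamma)$}
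For $f\in L^2(M_l)$, let $I_rf(x)$ be the average of $f(y)$ over $M_l$ with the weight $(1-d_l(x,y)^2/r^2)_+$. This is a $C^1$ function. By the Cauchy--Schwarz inequality, for every constant $m$,
\begin{equation}\label{pointwise}
|I_rf(x)-m|^2+r^2|\nabla I_rf(x)|^2\leq Cr^{-n}\int_{B^l_r(x)}|f-m|^2.
\end{equation}
We also use the sharp estimate for closed manifolds from \cite[Section 5]{BIK}, see also \cite[Lemma 3.6]{Lu}:
\begin{equation}\label{sharp}
\int_{M_l}|\nabla I_rf|^2\leq(1+Cr)\frac{n+2}{\nu_nr^{n+2}}\int_{M_l}\int_{B_r^l(x)}|f(y)-f(x)|^2dy\,dx.
\end{equation}

\begin{lemma}\label{compact}
Suppose $\|u_r\|_{L^2}^2+E_r(u_r)$ is bounded along a sequence $r\to0$. Then $\{u_r\}$ is precompact in $L^2(M)$. If $u_r\to u$ in $L^2(M)$, then $u\in H^1(M)$, the functions $I_r(u_r|_{M_l})$ converge to $u|_{M_l}$ weakly in $H^1(M_l)$, and
$$E(u)\leq\liminf E_r(u_r).$$
\end{lemma}

\begin{proof}
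Let $g_l=I_{r/2}(u_r|_{M_l})$ and $\chi=(1-2t/r)_+$. Define
$$w_r=g_2\ \text{ on }M_2,\qquad w_r=(1-\chi)g_1+\chi\,(g_2\circ F)\ \text{ on }M_1.$$
The two formulas agree on $S$, so $w_r$ is Lipschitz on $M$. For $x\in M_l$, the ball $B_r(x)$ contains $B^l_{r/2}(x)$. If $x\in M_1$ and $t(x)<r/2$, it also contains $B^2_{r/2}(F(x))$. Apply \eqref{pointwise} to these balls with $m=u_r(x)$. Since $F$ is Lipschitz and $|\nabla\chi|\leq2/r$, we get
$$|w_r-u_r|^2+r^2|\nabla w_r|^2\leq Cr^2e_r(u_r)\quad\text{almost everywhere}.$$
Thus $w_r$ is bounded in $H^1(M)$ and $w_r-u_r\to0$ in $L^2$. Rellich's theorem on the two pieces gives precompactness. Every limit lies in $H^1(M)$, because a closed subspace is weakly closed.

Likewise, $I_r(u_r|_{M_l})$ is bounded in $H^1(M_l)$ and differs from $u_r|_{M_l}$ by $O(r)$ in $L^2$. This gives the weak convergence. The last inequality follows from \eqref{sharp} and weak lower semicontinuity.
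\end{proof}

Along any sequence $r\to0$, choose $(k+1)$-dimensional subspaces on which the Rayleigh quotient of $E_r$ is at most $\Lambda_k(r)+r$. By \eqref{apriori} and Lemma \ref{compact}, orthonormal bases of these subspaces subconverge to an orthonormal system in $H^1(M)$. Applying the lemma to each linear combination, we obtain
\begin{equation}\label{lower}
\liminf_{r\to0}\Lambda_k(r)\geq\lambda_k(M).
\end{equation}

\subsection*{Upper bound for $\lambda_k(\Gamma)$}
The dimension enters in the next lemma.

\begin{lemma}\label{upper}
Let $r\to0$ along a sequence. If $n\leq3$, or if $v(r)=O(r^{n-1})$ along the sequence, then $\Lambda_k(r)\to\lambda_k(M)$.
\end{lemma}

\begin{proof}
We claim that for every Lipschitz $f$ there are $f_r\to f$ in $L^2$ with $\limsup E_r(f_r)\leq E(f)$. We may assume that $f$ is $1$-Lipschitz. By a diagonal argument it suffices to prove the bound $E(f)+C\eta$ for each fixed $\eta>0$.

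Write $H=H(r,\eta)$. On $U_r\setminus H$ we have $e_r(f)\leq C\eta/r$, so \eqref{bulk} gives
\begin{equation}\label{light}
\limsup\int_{M\setminus H}e_r(f)\leq E(f)+C\eta.
\end{equation}
If $v(r)=O(r^{n-1})$, then $e_r(f)\leq C/r$ everywhere. The integral over $H$ tends to zero by Lemma \ref{heavy}, and we take $f_r=f$.

Now let $n\leq3$. Choose a maximal $2r$-separated set $y_1,\dots,y_m$ in $H$. The balls $B_r(y_i)$ are disjoint, have volume greater than $\eta r^{n-1}$, and lie in $H(2r,2^{1-n}\eta)$. By Lemma \ref{heavy},
$$mr=o(r^{3-n})=o(1).$$
So the set $A=\bigcup_i[f(y_i)-3r,f(y_i)+3r]\subset\R$ has measure $o(1)$. Put
$$f_r(x)=\int_0^{f(x)}1_{\R\setminus A}.$$
Then $f_r\to f$ uniformly, and $e_r(f_r)\leq e_r(f)$. If $x\in H$, then $B_r(x)$ lies in some $B_{3r}(y_i)$, where $f_r$ is constant. Hence $e_r(f_r)=0$ on $H$, and the claim follows from \eqref{light}.

Let $f_r,g_r$ be such approximations of $f,g$. Lemma \ref{compact} gives $\liminf E_r(f_r\pm g_r)\geq E(f\pm g)$. By the parallelogram law, the upper limit of $E_r(f_r+g_r)+E_r(f_r-g_r)$ is at most $E(f+g)+E(f-g)$. So both terms converge, and the associated bilinear forms satisfy $E_r(f_r,g_r)\to E(f,g)$. Approximating a basis of any $(k+1)$-dimensional space of Lipschitz functions, we get $\limsup\Lambda_k(r)\leq\lambda_k(M)$. Together with \eqref{lower}, this proves the lemma.
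\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
The assertions about $\lambda_k(\Gamma_\rho)$ follow from Lemmas \ref{discrete} and \ref{upper}, since $v(\rho_\pm)\leq Cv(\rho)$. If $n=2$, then $v(r)\leq Cr\,\sigma(S)$. If $\phi$ is $C^1$, it is an injective immersion, so $a_\phi(r)\leq Cr^{n-1}$ and $v(r)\leq Cr^n$.

It remains to treat $\widehat\lambda_k$ along a sequence as in (2). The sets $V_j$ with $j\sim i$ cover $B_{\rho-\eps}(x_i)$. Hence $\theta_i\geq1-o(1)$ uniformly, and $\widehat\lambda_k(\Gamma_\rho)\leq(1+o(1))\lambda_k(\Gamma_\rho)$. For the reverse inequality it suffices to prove that
\begin{equation}\label{claim}
\|u\|_\theta=1,\quad\|\delta u\|=O(1)\qquad\Longrightarrow\qquad\|u\|\geq1-o(1),
\end{equation}
and to apply this on the span of the first $k+1$ eigenvectors of $-\widehat\Delta_\Gamma$.

Put $f=P^*u$ and $r=\rho_+$. By \eqref{sandwich} and Lemma \ref{compact}, the functions $f$ form a precompact set in $L^2(M)$, so $\int_{U_r}f^2\to0$. The functions $g=I_{\rho_-}(f|_{M_1})$ are bounded in $H^1(M_1)$ and $\|f-g\|_{L^2(M_1)}\leq Cr$. The trace theorem on the level sets of $t$ gives $\int_{U_r\cap M_1}|g|^p\leq Cr$ for some $p>2$. By H\"older's inequality,
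$$\frac1r\int_Af^2\leq Cr+C\Big(\frac{\vol A}{r}\Big)^{1-2/p}\qquad\text{for measurable }A\subset U_r\cap M_1.$$
We use this for $A=U_r\cap M_1$ and for $A=H(r,\eta)\cap M_1$. With Lemma \ref{heavy} and $v(r)=O(r^{n-1})$, it gives
$$J:=r^{-n}\int_{U_r\cap M_1}f(x)^2\vol B_r(x)\,dx\leq C\eta+o(1).$$
As $\eta$ is arbitrary, $J\to0$.

Now split $1=\|u\|_\theta^2=(\nu_n\rho^n)^{-1}\iint_{\mathcal E}f(x)^2\,dx\,dy$ into four parts.
\begin{itemize}
\item The pairs with $x\notin U_r$ contribute at most $(1+o(1))\|u\|^2$.
\item Those with $x\in U_r\cap M_1$ contribute at most $CJ$.
\item Those with $x\in U_r\cap M_2$ and $y\in M_2$ contribute at most $C\int_{U_r}f^2$, by Lemma \ref{volume}.
\item If $x\in U_r\cap M_2$ and $y\in M_1$, then $y\in U_r$. Since $f(x)^2\leq2f(y)^2+2|f(x)-f(y)|^2$, these pairs contribute at most $CJ+C\rho^2\|\delta u\|^2$.
\end{itemize}
The last three parts tend to zero, which proves \eqref{claim}.
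\end{proof}

\begin{remark}\label{pruning}
Suppose the nets and partitions are chosen separately in $(M_1,d_1)$ and $(M_2,d_2)$. Join two vertices of the same piece $M_l$ only if $d_l<\rho$, and keep the rule $d<\rho$ between different pieces. Then $\lambda_k(\Gamma_\rho)\to\lambda_k(M)$ in every dimension. Indeed, restrict $E_r$ to the corresponding pairs. The proofs of Lemmas \ref{discrete} and \ref{compact} use no other pairs. By the first assertion of Lemma \ref{volume}, the remaining pairs with a point in $U_r$ have measure $O(r^{n+1})$. So $E_r(f)\to E(f)$ for all Lipschitz $f$, which replaces Lemma \ref{upper}.
\end{remark}

\section{Gluings of flat tori}

From now on $n\geq3$ and $S,M_1,M_2$ are the tori \eqref{tori}. The space $C(S,M_2)$ carries the uniform metric. For an isometric gluing $\psi$, the map $F$ extends to a $1$-Lipschitz map $M_\psi\to M_2$ which sends the whole vertical circle of $M_1$ through $z\in S$ to $\psi(z)$.

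Fix a nonincreasing function $\omega_1:(0,\infty)\to[1,\infty)$ with $\omega_1(r)\to\infty$ and $\omega_1(r)=o(\omega(r))$ as $r\to0$. Let $\phi_0(z)=(z/2,0)\in M_2$.

\begin{definition}
A smooth embedding $\phi:S\to M_2$ is \emph{admissible} if it is homotopic to $\phi_0$, the operator norm of $d\phi$ is less than $1$ everywhere, and
$$\sup_{r>0}\frac{a_\phi(r)}{\omega_1(r)r^{n-2}}<K.$$
Here the constant $K$ is fixed so large that $\phi_0$ is admissible.
\end{definition}

\begin{lemma}\label{stable}
Let $\phi$ be admissible, and let $\phi_N$ be smooth embeddings with $|d\phi_N|<1$ which converge uniformly to $\phi$. Suppose that
$$\frac{a_{\phi_N}(r)}{\omega_1(r)r^{n-2}}\leq Cr+\gamma_N\quad\text{for all }r>0,$$
where $C$ is independent of $N$ and $\gamma_N\to0$. Then $\phi_N$ is admissible for large $N$.
\end{lemma}

\begin{proof}
For $r\leq r_0=K/(4C)$ and large $N$, the quotient is at most $K/2$. If $\delta_N$ is the distance from $\phi_N$ to $\phi$, then $a_{\phi_N}(r)\leq a_\phi(r+\delta_N)$. So for $r\geq r_0$ the quotient is at most $(1+\delta_N/r_0)^{n-2}$ times the supremum for $\phi$. Finally, uniformly close maps are homotopic.
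\end{proof}

\subsection*{Restoring lengths}
We give the corrugation argument in full, because admissibility has to be preserved.

\begin{lemma}\label{stretch}
Let $\phi$ be admissible and $\gamma>0$. Arbitrarily close to $\phi$ there is an admissible $\phi'$ such that every $\psi$ in a neighborhood of $\phi'$ in $C(S,M_2)$ satisfies
\begin{equation}\label{long}
\length(\psi\circ c)\geq d_S(c(0),c(1))-\gamma\quad\text{for all curves }c:[0,1]\to S.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_S$ be the flat metric of $S$, let $b$ be the metric induced by $\phi$, and let $\alpha>0$ be small. There are smooth functions $\beta_1,\dots,\beta_m$ and constant integer covectors $\xi_1,\dots,\xi_m$ with
\begin{equation}\label{decomposition}
(1-\alpha)g_S<b+\sum_i\beta_i^2\xi_i^2<g_S.
\end{equation}
Indeed, $(1-\alpha/2)g_S-b$ is positive definite. Approximate it locally by constant sums of squares of rational covectors, and patch these by a partition of unity consisting of squares.

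Fix a smooth $1$-periodic function $\zeta$ with $|\zeta'|\leq1$ and $\int_0^1|\zeta'|\geq1-\alpha$. For positive integers $N_i$ put
$$b'=b+\sum_i\beta_i^2\,\zeta'(N_i\xi_i(z))^2\,\xi_i^2.$$
On a ball of radius $\delta$, let $b''$ be obtained from $b'$ by freezing $b$ and the $\beta_i$ at the center. As $b$ is positive definite, we can fix $\delta\in(0,\alpha)$, independent of the $N_i$, such that $b'\geq(1-\alpha)b''$ on every such ball.

Starting from $\phi^{(0)}=\phi$, define
$$\phi^{(i)}(z)=\phi^{(i-1)}(z)+N_i^{-1}\beta_i(z)\,\zeta(N_i\xi_i(z))\,\mathbf n_{i-1}(z),$$
where $\mathbf n_{i-1}$ is a unit normal field of $\phi^{(i-1)}$. It exists because both tori are orientable. Each $N_i$ is chosen large after the preceding ones. The $i$-th step adds $\beta_i^2\zeta'(N_i\xi_i)^2\xi_i^2+O(N_i^{-1})$ to the induced metric. By \eqref{decomposition} we can therefore keep $|d\phi^{(i)}|<1$ at each step, and make the metric induced by $\phi'=\phi^{(m)}$ at least $(1-\alpha)b'$.

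The nearest point projection onto $\phi^{(i-1)}(S)$ takes $\phi^{(i)}(z)$ to $\phi^{(i-1)}(z)$. So $\phi^{(i)}$ is an embedding whose inverse is Lipschitz uniformly in $N_i$. Thus $a_{\phi^{(i)}}(r)\leq Cr^{n-1}$ uniformly in $N_i$, and $\phi^{(i)}$ is admissible by Lemma \ref{stable}.

Consider a rectifiable curve in a closed $\delta$-ball, from the center to the boundary, with displacement $e$. Along it,
$$\int|\zeta'(N_i\xi_i)|\,|d\xi_i|\geq(1-\alpha)|\xi_i(e)|-N_i^{-1}.$$
By Minkowski's inequality and \eqref{decomposition}, for large $N_i$ the square of its $b''$-length is at least
$$b(e,e)+\sum_i\beta_i^2\big((1-\alpha)|\xi_i(e)|-N_i^{-1}\big)_+^2\geq(1-\alpha)^4\delta^2,$$
where $b$ and $\beta_i$ are evaluated at the center. A curve whose endpoints are at distance $D$ contains at least $D/\delta-1$ consecutive pieces of this kind. Its image under $\phi'$ thus has length at least $(1-\alpha)^3(D-\delta)$. For small $\alpha$ this is at least $D-\gamma/2$.

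Finally, let $\Pi$ be the nearest point projection onto $\phi'(S)$. If $\psi$ is near $\phi'$ and $\psi\circ c$ is rectifiable, apply the last bound to the curve $(\phi')^{-1}\circ\Pi\circ\psi\circ c$. As $\psi\to\phi'$, its endpoints approach those of $c$ uniformly, and $|d\Pi|\leq1+o(1)$ on $\psi(S)$. This gives \eqref{long}.
\end{proof}

\subsection*{Squeezing}
The second deformation concentrates area near points ($p=0$) or near circles ($p=1$). Put $q=n-1-p$ and assume
$$q\geq2.$$
This means $n\geq3$ for $p=0$ and $n\geq4$ for $p=1$.

For $p=0$ let $\Sigma=\{0\}\subset S$. For $p=1$ let $\Sigma$ be the union of the circles
$$\{z\in S:\ z_j=i/n\text{ for all }j\neq i\},\qquad i=1,\dots,n-1.$$
Since $\dim S\geq3$, these circles are at distance at least $1/n$ from each other. In both cases the neighborhood of $\Sigma$ of radius $R=1/(3n)$ is a disjoint union of $q$-dimensional normal discs.

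Fix an admissible $\phi$. For a small $\tau\in(0,R/2)$ there is a smooth $T_0:[0,R]\to[0,R]$ such that
\begin{gather*}
T_0=0\text{ on }[0,\tau],\qquad T_0'>0\text{ on }(\tau,R],\qquad T_0(x)=x\text{ near }R,\\
\max T_0'\cdot\max|d\phi|<1.
\end{gather*}
For a large integer $N$ put
$$\ell=1/N,\qquad W=\omega_1(\ell)^{1/2},\qquad\kappa=(\ell/W)^{1/(q-1)},\qquad s=\kappa\ell.$$
Then $W\to\infty$ and $\kappa\to0$ as $N\to\infty$, and
\begin{equation}\label{balance}
\ell^qs^{1-q}=W.
\end{equation}
Let $G$ be the diffeomorphism of $S$ which acts radially in each normal disc, taking the radius $x$ to $\kappa x+(1-\kappa)T_0(x)$, and which is the identity elsewhere. Lift it to $\R^{n-1}$, so that it preserves the lifted discs, and set
$$G_N(z)=\ell\,G(z/\ell),\qquad\phi_N=\phi\circ G_N.$$
The rescaled lift of $\Sigma$ descends to a subset of $S$. We call the components of its $\tau\ell$-neighborhood the \emph{cores}. They are $N^{n-1}$ balls if $p=0$. If $p=1$, they are tubes, $N^{n-2}$ in each coordinate direction. The map $G_N$ shrinks the normal discs of the cores to radius $\tau s$.

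In the rest of this section, constants may depend on $n,h,k,\phi,T_0$. They do not depend on $N$ or on the gluing $\psi$ introduced below.

\begin{lemma}\label{squeeze}
The maps $\phi_N$ converge uniformly to $\phi$ and are admissible for large $N$.
\end{lemma}

\begin{proof}
The diffeomorphism $G_N$ moves points by less than $\ell$, and $|dG_N|\leq\max T_0'$. So $\phi_N\to\phi$ and $|d\phi_N|<1$. The preimage under $\phi$ of an $r$-ball lies in a ball of radius $Cr$. It follows that
$$a_{\phi_N}(r)\leq
\begin{cases}
C\kappa^{-q}r^{n-1},&r\leq s,\\
C\ell^qr^p,&s\leq r\leq\ell,\\
Cr^{n-1},&r\geq\ell.
\end{cases}$$
The first bound holds because the Jacobian of $G_N$ is at least $\kappa^q$. For the second, the ball meets boundedly many components of the rescaled neighborhood of $\Sigma$, and $G_N$ preserves each normal disc and is the identity outside these discs. The third follows from the bound on the displacement.

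By \eqref{balance}, the first two bounds are at most $CWr^{n-2}$. For $r\leq\ell$ we have $\omega_1(r)\geq W^2$. So Lemma \ref{stable} applies with $\gamma_N=C/W$.
\end{proof}

Let $\psi$ be any isometric gluing at distance at most $s$ from $\phi_N$. Suppose $z,z'$ lie in the same core, and if $p=1$ suppose that their coordinates along the tube differ by at most $s$. Then $d_2(\psi(z),\psi(z'))\leq3s+2\tau s<4s$. Hence in $M_\psi$,
\begin{equation}\label{shortcut}
d\big((z,t),(z',t')\big)<6s\qquad\text{for }0<t,t'<s.
\end{equation}

\begin{lemma}\label{masses}
Let $p=0$ and $k\geq0$, and let $N$ be large. For $\psi$ as above, every graph $\Gamma$ on $M_\psi$ with $\rho=8s$ and $\eps\leq s$ satisfies $\widehat\lambda_k(\Gamma)\leq C/W$.
\end{lemma}

\begin{proof}
Let $Y\subset M_2$ be the image under $\phi$ of the centers of the cores. It is $4\beta\ell$-separated for a constant $\beta>0$. Let $\Theta:M_2\to M_2$ be a $2$-Lipschitz map which collapses $B^2_{\beta\ell}(y)$ to $y$ for each $y\in Y$, is radial on $B^2_{2\beta\ell}(y)$, and is the identity elsewhere.

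Fix Lipschitz functions $f_0,\dots,f_k$ on $M_2$ with disjoint supports, each equal to $1$ on some ball centered on $\phi(S)$. For $f=\sum c_jf_j$ with $\sum c_j^2=1$, let $u$ be the restriction of $f\circ\Theta\circ F$ to the vertices. By the min-max principle it suffices to show that $\|u\|_\theta^2\geq cW$ and $\|\delta u\|^2\leq C$.

Let $D$ be the core corresponding to $y\in Y$. Consider the vertices $x_i$ for which $V_i$ meets $D\times(0,s)$. Their total weight is at least $c\ell^{n-1}s$, and they are pairwise adjacent by \eqref{shortcut}. They satisfy $d_2(F(x_i),y)<3s<\beta\ell$. So $u_i=f(y)$, and different cores give disjoint sets of vertices. By \eqref{balance},
$$\|u\|_\theta^2\geq cs^{-n}(\ell^{n-1}s)^2\sum_{y\in Y}f(y)^2=cW\ell^{n-1}\sum_{y\in Y}f(y)^2\geq cW.$$
The last step holds because each $f_j$ equals $1$ at a fixed positive fraction of the points of $Y$.

Next suppose $x_i$ has a neighbor at which $u$ takes a different value. Then $d_2(F(x_i),Y)\geq\beta\ell-8s$. The set $A=\phi^{-1}B^2_{10s}(F(x_i))$ has area at most $Cs^{n-1}$ and lies at distance at least $\beta\ell/2$ from the centers of the cores. There the Jacobian of $G_N^{-1}$ is bounded independently of $N$, because $\kappa\to0$ and $T_0'$ is bounded below where $T_0\geq\beta/4$. Thus $\sigma(G_N^{-1}A)\leq Cs^{n-1}$.

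Since $F$ and $t$ are $1$-Lipschitz, every $x\in B_{9s}(x_i)\cap M_1$ projects vertically into $G_N^{-1}A$ and satisfies $|t(x)-t(x_i)|<9s$. Also $B_{9s}(x_i)\cap M_2\subset B^2_{9s}(F(x_i))$. Therefore
$$\sum_{j\sim i}\mu_j\leq\vol B_{9s}(x_i)\leq Cs^n.$$
As $|u_i-u_j|\leq Cs$ along every edge, we conclude that $\|\delta u\|^2\leq C$.
\end{proof}

For a function on a torus of unit volume, $\Var$ denotes its squared $L^2$-distance from the constants.

\begin{lemma}\label{wires}
Let $p=1$ and let $N$ be large. For $\psi$ as above and $u\in L^2(M_\psi)$, the function $w=I_{6s}(u|_{M_1})$ satisfies
$$\Var(w|_S)\leq C(\ell+W^{-1})E_{6s}(u).$$
\end{lemma}

\begin{proof}
By homogeneity it suffices to prove $\Var(w|_S)\leq C(\ell+W^{-1})$ when $E_{6s}(u)\leq1$. By \eqref{pointwise}, whose constant depends only on $M_1$,
\begin{equation}\label{wbound}
\int_{M_1}|\nabla w|^2+s^{-2}\int_{M_1}|w-u|^2\leq C.
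\end{equation}
Fix a coordinate direction and write $z=(x,z')$, with $x\in\R/\Z$ in that direction. The torus of the variables $z'$ is tiled by cubes $Q$ of side $\ell$, each concentric with the cross-section $D_Q\subset Q$ of one core. Let $b_Q(x)$ be the mean of $u$ over $\{x\}\times D_Q\times(0,s)$.

By \eqref{shortcut} and Jensen's inequality,
$$1\geq cs^{-n-2}(\ell^{n-2}s)^2\sum_Q\int_{\R/\Z}\int_{-s}^s|b_Q(x+y)-b_Q(x)|^2dy\,dx.$$
For every integer $j\neq0$ we have $\int_{-s}^s|e^{2\pi\mathrm ijy}-1|^2dy\geq cs^3$. Parseval's identity and \eqref{balance} now give
\begin{equation}\label{wire}
\ell^{n-2}\sum_Q\Var(b_Q)\leq\frac{C}{\ell^{n-2}s^{3-n}}=\frac CW.
\end{equation}

It remains to compare $b_Q$ with $w|_S$. Let $m_Q(x)$ be the mean of $w$ over the cube $\{x\}\times Q\times(0,\ell)$. The trace and Poincar\'e inequalities on this cube give, for $0\leq t\leq\ell$,
$$\int_Q|w(x,z',t)-m_Q(x)|^2dz'\leq C\ell\int_{\{x\}\times Q\times(0,\ell)}|\nabla w|^2.$$
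Integrating in $x$, summing over $Q$ and using \eqref{wbound}, we get
\begin{equation}\label{slices}
\sum_Q\int_{\R/\Z}\int_Q|w(x,z',t)-m_Q(x)|^2dz'dx\leq C\ell\qquad(0\leq t\leq\ell).
\end{equation}
The disc $D_Q$ occupies a fixed fraction of $Q$. So Jensen's inequality, \eqref{wbound} and \eqref{slices} imply
$$\ell^{n-2}\sum_Q\int_{\R/\Z}|b_Q-m_Q|^2\leq\frac Cs\sum_Q\int_{(\R/\Z)\times Q\times(0,s)}|u-m_Q|^2\leq C(s+\ell).$$
Combine this with \eqref{wire} and with \eqref{slices} at $t=0$. It follows that the squared $L^2$-distance from $w|_S$ to the functions independent of $x$ is at most $C(\ell+W^{-1})$.

This squared distance is the sum of the squared moduli of the Fourier coefficients of $w|_S$ whose frequency has nonzero $x$-component. Summing over the $n-1$ coordinate directions proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{negative}}

\subsection*{Construction of the gluing}
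We construct nested closed balls $\mathcal B_1\supset\mathcal B_2\supset\cdots$ in $C(S,M_2)$, with admissible centers and positive radii tending to zero. We also choose numbers $\rho_j,s_j,r_j\in(0,1/j)$ so that every $\psi\in\mathcal B_j$ has the following properties.
\begin{enumerate}
\item[(a)] The inequality \eqref{long} holds with $\gamma=1/j$.
\item[(b)] We have $\psi(z)\neq\psi(z')$ whenever $d_S(z,z')\geq1/j$, and $a_\psi(\rho_j)\leq\rho_j^{n-2}$.
\item[(c)] If $\psi$ is an isometric gluing, then $\widehat\lambda_j(\Gamma)\leq1/j$ for all graphs on $M_\psi$ with $\rho=8s_j$ and $\eps\leq s_j$.
\item[(d)] If $n\geq4$ and $\psi$ is an isometric gluing, then for all $u\in L^2(M_\psi)$,
$$\Var\big(I_{r_j}(u|_{M_1})|_S\big)\leq E_{r_j}(u)/j.$$
\end{enumerate}
We start from a ball centered at $\phi_0$ and obtain each property by passing to a smaller ball with an admissible center. For (a) this is Lemma \ref{stretch}. For (b), keep the current center $\phi'$. It is a smooth embedding, so $a_{\phi'}(2\rho_j)\leq\rho_j^{n-2}$ for small $\rho_j$, and any sufficiently small radius below $\rho_j$ works. For (c), apply Lemmas \ref{squeeze} and \ref{masses} to the current center with $k=j$ and large $N$. Take the ball of radius $s_j=s$ about $\phi_N$. For (d), use Lemmas \ref{squeeze} and \ref{wires} in the same way, with $r_j=6s$.

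Let $\phi$ be the common point of the balls. It is a uniform limit of admissible maps, so it is $1$-Lipschitz and homotopic to $\phi_0$. By (a), applied to the subarcs of a curve, it does not decrease lengths. By (b) it is injective. Hence $\phi$ is an isometric gluing. Put $M=M_\phi$. Comparison with a nearby admissible map gives $a_\phi(r)\leq K\omega_1(r)(2r)^{n-2}$. By Lemma \ref{volume},
$$v(r)\leq C\omega_1(r)r^{n-1}\leq\omega(r)r^{n-1}\quad\text{for small }r.$$

\subsection*{The spectra of $M$ and $M/S$}
On $M_2$ consider $f(y)=\sum_{j=0}^kc_j\cos(4\pi jy_1)$ with $\sum c_j^2=1$. Then $\int_{M_2}f^2\geq2^{-n}h$ and $|\nabla f|^2\leq16\pi^2k^3$. Since $F$ is $1$-Lipschitz and $\vol M\leq2h$, the test functions $f\circ F$ show that $\lambda_k(M)\leq2^{n+5}\pi^2k^3$.

The horizontal component of $\phi$ is homotopic to a homeomorphism of tori, so it is surjective. Thus every vertical circle of $M_2$ meets the gluing locus, as does every vertical circle of $M_1$. The one-dimensional Dirichlet inequality on these circles gives $E(f)\geq(\pi/h)^2\|f\|^2_{L^2}$ for Lipschitz $f$ vanishing near $S$. The closure of these functions has codimension one in $H^1(M/S)$. Hence $\lambda_1(M/S)\geq\pi^2/h^2$.

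A function in $H^1(M)$ with zero energy is constant on $M_1$. By Lemma \ref{constanttrace} it belongs to $H^1(M/S)$, so it is constant on $M$. Therefore $\lambda_1(M)>0$.

\subsection*{Limit points of the graph spectra}
Fix an approximating family and $k\geq1$. By (b) and Lemma \ref{volume}, $v(\rho_j)=O(\rho_j^{n-1})$. Theorem \ref{positive}(2) gives
\begin{equation}\label{good}
\lambda_k(\Gamma_{\rho_j})\to\lambda_k(M),\qquad\widehat\lambda_k(\Gamma_{\rho_j})\to\lambda_k(M).
\end{equation}
By (c), $\widehat\lambda_k(\Gamma_{8s_j})\leq1/j$ for large $j$. This proves assertion (1).

Now let $n\geq4$. By Lemma \ref{discrete}, \eqref{apriori} and \eqref{lower}, all limit points of $\lambda_k(\Gamma_\rho)$ lie in $[\lambda_k(M),\lambda_k(M/S)]$.

Apply Lemma \ref{compact} along the sequence $r_j$. The trace operator $H^1(M_1)\to L^2(S)$ is compact, so (d) forces every limit $u$ to have constant trace. By Lemma \ref{constanttrace}, $u\in H^1(M/S)$. The proof of \eqref{lower} therefore applies with $H^1(M/S)$ in place of $H^1(M)$. Together with \eqref{apriori}, it gives
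\begin{equation}\label{bad}
\Lambda_k(r_j)\to\lambda_k(M/S).
\end{equation}

It remains to show that every value in the interval is a limit point. Fix a small $\eta>0$. Lemma \ref{discrete} and the monotonicity of $r^{n+2}\Lambda_k(r)$ imply that, for all sufficiently small $\rho$,
\begin{equation}\label{slow}
\lambda_k(\Gamma_{\rho'})\geq\lambda_k(\Gamma_\rho)-C\eta\qquad\text{whenever }1+\eta\leq\rho'/\rho\leq(1+\eta)^2,
\end{equation}
with $C$ independent of $\eta$. In the same way, \eqref{bad} gives $\lambda_k(\Gamma_{(1+\eta)r_j})\geq\lambda_k(M/S)-C\eta$ for large $j$. By \eqref{good}, $\lambda_k(\Gamma_{\rho_i})\leq\lambda_k(M)+\eta$ for large $i$.

Take $i$ large and then $j$ much larger. Join $(1+\eta)r_j$ to $\rho_i$ by a finite geometric progression with ratio in $[1+\eta,(1+\eta)^2]$. Along it the eigenvalue passes from at least $\lambda_k(M/S)-C\eta$ to at most $\lambda_k(M)+\eta$. By \eqref{slow}, it drops by at most $C\eta$ at each step. So it comes within $C\eta$ of every point of $[\lambda_k(M),\lambda_k(M/S)]$ at some radius not exceeding $\rho_i$. Letting $i\to\infty$ and then $\eta\to0$ proves assertion (2). \qed

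\end{document}
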